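\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand\T{\mathcal T}
\newcommand\Acc{\mathsf{Acc}}
\newcommand\rank{\mathsf{rank}}
\newcommand\crit{\mathsf{crit}}
\newcommand\Dense{\mathsf{Dense}}

\title{Synthesis with Alternating Bounds\\ for Systems with Scarce Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Requirements for systems with scarce faults relate bounds that are not known in advance. For every size of a block of faults there should be a sufficient recovery period, for every repair delay a response time, and so on. We show that the control problem for such requirements is decidable with any number of alternations between the bounds. The system is finite and has a single finite-state controller, which may be quantified anywhere among the bounds. The specification is any monadic second-order property of infinite runs in which the bounds limit the sizes of sets and each bound occurs with only one polarity. When the answer is positive, polynomial values suffice for the existential bounds. For a fixed requirement and a fully observable system, the problem reduces to one parity game and is solved in polynomial time. It remains decidable under partial observation. In particular, the optimal level of resilience to dense failures can be computed for every $\omega$-regular requirement without assuming fault detection.
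\end{abstract}

\section{Introduction}

We study control problems whose specification contains unknown bounds. Huang, Peled, Schewe, and Wang \cite{HPSW} call a system \emph{$k$-resilient} if a controller can take it through any number of blocks of at most $k$ faults, provided that it is left alone for long enough between the blocks. Their algorithm never asks how long this is. The length $T$ of the recovery period is replaced by a game with a safety phase and a reachability phase, and this game is solved in polynomial time. The replacement is designed by hand for one fault model, for one requirement (avoiding error states), and for a controller that sees every fault.

We ask whether such a replacement is always possible. Once the model is varied, the bounds begin to alternate. A controller that cannot detect faults may have to outvote them by repeating an operation, and the natural question becomes whether \emph{for every $k$ there is a $T$} for which it succeeds. If small blocks of faults are frequent and large ones are rare, the question has the form
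\[
\forall k_1\,\exists T_1\,\forall k_2\,\exists T_2\,\exists\,\text{controller},
\]
because the recovery period for small blocks must not depend on the size of the large ones. If the controller cannot be told the repair delay $D$, but should guarantee some response time $R$, we obtain $\forall k\,\exists T\,\exists\,\text{controller}\ \forall D\,\exists R$. In all these cases, bounds of opposite polarity apply to the same hidden run, or to the same hidden classification of the faults.

We decide all questions of this form for finite systems and finite-state controllers (Theorem~\ref{thm:main}). The specification may be any formula of monadic second-order logic (MSO) with atoms $|X|\le N_j$, as long as each bound $N_j$ occurs with only one polarity. This extends the theorem of B\"uchi and Landweber \cite{BL} on Church's problem to an arbitrary prefix of quantifiers over bounds.

The reason is a cut-off phenomenon (Theorem~\ref{thm:cutoff}). Suppose that the first bound exceeds a fixed power of the size of the system, and that each further bound exceeds this power of the previous one. Then the winner does not depend on the bounds at all. It is the winner of a parity game in which every counter is replaced by a handshake between the two players.

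\paragraph{Comparison.}
The table places the result among the decision procedures known to us.
\begin{center}\small
\begin{tabular}{llll}
 & bounds & specification & games\\ \hline
dense failures \cite{HPSW} & $k$ and $T$ & avoid error states & yes\\
parametric logics \cite{AELP,KPV,Zim} & several, no alternation & temporal logic & yes\\
cost logic \cite{Col1,CL,KVB,CF} & one per formula & MSO & yes\\
assume-guarantee \cite{FMMV} & $\forall\exists$, in separate formulas & temporal logic & yes\\
magnitude logic \cite{Col2} & any alternation & MSO, finite words & no\\
this paper & any alternation & MSO, infinite words & yes
\end{tabular}
\end{center}

\paragraph{Related Work.}
Resilience to intermittent faults has been extended to richer objectives by Ehlers and Topcu \cite{ET} and by Neider, Weinert, and Zimmermann \cite{NWZ}, in both cases for controllers that observe the faults. Faults that come in bursts on several scales are central to the work of G\'acs \cite{Gacs}.

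The closest work is Colcombet's magnitude monadic logic \cite{Col2}, which decides statements with alternating bounds about finite words. It builds on his theory of regular cost functions \cite{Col1}, which treats one bound at a time and has been developed for finite trees, infinite words, and games \cite{CL,KVB,CF}. Fijalkow, Maubert, Murano, and Vardi \cite{FMMV} use cost functions to synthesize controllers that turn a bounded assumption into a bounded guarantee.

We borrow several ideas. Our semigroups are a simplified form of Colcombet's stabilisation monoids with one operation per bound, and our power construction follows his \cite{Col1,Col2}. Lemma~\ref{lem:conj} is the familiar extension of stabilisation beyond idempotents, as used by Kirsten \cite{Kir}. Letting one player announce that a counter has run out, and bounding the delay by the memory of a winning strategy, is the technique of Kupferman, Piterman, and Vardi \cite{KPV}. Boja\'nczyk \cite{Boj} uses a related pumping argument for limitedness.

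Three things are new here: a deterministic monitor for all bounds at once that is sound for \emph{both} players, the handshake that shares its counters between them, and the treatment of bounds that are quantified after the controller. The proofs use no results on cost functions.

\section{Preliminaries}

A \emph{system} $\T=(S,\iota,A,\Sigma,\tau)$ has finite sets of states $S$, actions $A$, and labels $\Sigma$, an initial state $\iota$, and transitions $\tau\subseteq S\times A\times\Sigma\times S$. There is at least one transition for each state and action. We write $z=|\tau|+1\ge2$ for the size of $\T$.

In each round the protagonist chooses an action, and the antagonist chooses a transition with this action from the current state. The labels form the \emph{trace} of the play. A \emph{controller} maps the transitions taken so far to the next action. It is \emph{finite-state} if a finite automaton computes it, and it \emph{enforces} a property if all its traces have this property. For the systems of \cite{HPSW}, an action is the protagonist's offer, the antagonist may answer with a controlled, repair, or failure transition, and the label records what happened. Partial observation is treated in Section~\ref{sec:app}.

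A \emph{specification} over $\Sigma$ with bounds $N=(N_1,\dots,N_m)$ describes a set of words in $\Sigma^\omega$. It is built from
\begin{itemize}
\item $\omega$-regular languages,
\item atoms $\#\Delta\le N_j$ for $\Delta\subseteq\Sigma$, which say that at most $N_j$ positions carry a letter of $\Delta$,
\item negation and disjunction, and
\item projections $\exists\gamma.\psi$, where $\psi$ is a specification over $\Sigma\times\Gamma$ for a finite nonempty $\Gamma$, and $\gamma$ ranges over $\Gamma^\omega$.
\end{itemize}
With the usual encoding of sets as extra tracks \cite{Tho}, this is MSO with atoms $|X|\le N_j$.

A bound is \emph{positive} if all its occurrences are under an even number of negations. It is \emph{negative} if it occurs, and only under an odd number. A specification is \emph{monotone} if each bound is positive or negative. Raising a positive bound or lowering a negative one then preserves truth. \emph{All specifications in this paper are monotone.}

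\begin{definition}
A \emph{control question} is a sentence
\[
Q_1N_1\cdots Q_lN_l\ \ \exists\sigma\ \ Q_{l+1}N_{l+1}\cdots Q_mN_m.\quad \sigma\text{ enforces }\varphi(N),
\]
where $0\le l\le m$, each $Q_j\in\{\forall,\exists\}$ ranges over the natural numbers, $\sigma$ ranges over finite-state controllers, and $\varphi$ is a monotone specification.
\end{definition}

For fixed bounds, $\varphi(N)$ is $\omega$-regular. For $l=m$ it therefore makes no difference whether $\sigma$ is required to be finite-state \cite{BL}.

\paragraph{Running Example: Reading an Unreliable Sensor.}
Let some labels mark \emph{faults} and others mark \emph{recovery steps}. The recovery steps may be all fault-free steps, or only the completed repairs. The assumption $\Dense(k,T)$ says:
\begin{quote}
if $X$ is a set of successive faults, and there are at most $T$ recovery steps between any two neighbors in $X$, then $|X|\le k$.
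\end{quote}
This is the fault model of \cite{HPSW} with the recovery period made explicit. For an $\omega$-regular requirement $\psi$, the specification $\Dense(k,T)\to\psi$ is monotone, with $k$ negative and $T$ positive.

Consider a controller that can read a hidden bit or report its value. A fault flips the result of one reading, and the controller is not told. After each report the antagonist chooses a new bit. The requirement is to report infinitely often and never wrongly, and every fault-free step is a recovery step.

The question $\forall k\,\exists T\,\exists\sigma$ has a positive answer: take $T=2k$ and report the majority of $2k+1$ readings. The question $\exists\sigma\,\forall k\,\exists T$ has a negative one, since a controller that reports after $r$ equal readings is misled by $r$ faults. So the system tolerates blocks of every size, but it does not tolerate unrestricted faults.

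\section{Control with Alternating Bounds}

We first summarize finite pieces of a trace by elements of a finite semigroup. Besides the product, there is an operation $e\mapsto e^{(j)}$ for each bound. Intuitively, $e^{(j)}$ describes a repetition of $e$ that is long compared to the $j$-th bound and short compared to the next one.

\begin{definition}
A \emph{scaled semigroup} is a finite semigroup $M$ with an idempotent $e^{(j)}$ for each idempotent $e$ and each $1\le j\le m$, such that
\begin{equation}\label{eq:ax}
(xy)^{(j)}=x\,(yx)^{(j)}\,y\qquad\text{whenever $xy$ and $yx$ are idempotent.}
\end{equation}
We put $e^{(0)}=e$. Taking $x=y=e$ shows that $e^{(j)}=e\,e^{(j)}e$.
\end{definition}

A \emph{scale vector} $n$ consists of integers $2\le n_1\le\dots\le n_m$. We put $n_0=1$ and $n_{m+1}=\infty$.

\begin{definition}
Fix a scale vector $n$ and an integer $t\ge1$. A \emph{$t$-tree} over a nonempty word of elements of $M$ is an ordered tree of height at most $t$ whose leaves spell the word. The value of a leaf is its letter. Each inner node is one of the following.
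\begin{itemize}
\item A \emph{binary node} has two children, and its value is the product of their values.
\item A \emph{$j$-node}, for $0\le j\le m$, has $r$ children with the same idempotent value $e$, where $n_j^{1/t}\le r\le n_{j+1}^{\,t}$. Its value is $e^{(j)}$.
\end{itemize}
We write $u\vdash_t x$ if $u$ has a $t$-tree whose root has value $x$. For an infinite word, $w\vdash_t(x,f)$ means that $w=u_0u_1u_2\cdots$ with $u_0\vdash_t x$ and $u_i\vdash_t f$ for all $i\ge1$.
\end{definition}

The ranges for $r$ overlap, so a word can have several values. We never have to compare them, as each will be sound on its own. Substituting $t$-trees for the leaves of a $t'$-tree gives a $(t+t')$-tree.

\subsection{Construction of the Monitor}

We now compute a value while the word is being read. We use Simon's theorem \cite{Sim}. It states that every nonempty word over $M$ has a tree of height at most $H_0=9|M|$ in which the value of each node is the ordinary product of its leaves, and each inner node is binary or has children with one and the same idempotent value. We call this a \emph{Simon tree}, and we put $H=|M|(H_0+3)$.

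Let $M^1$ be $M$ with an identity adjoined, and let $\rank(x)=|M^1xM^1|$. The rank of a product is at most the rank of each factor. Write $x\sim y$ if $xM^1=yM^1$; this is Green's relation $\mathcal R$. We need a standard property of finite semigroups: if $\rank(xy)=\rank(x)$ then $xy\sim x$, and if $\rank(xy)=\rank(y)$ then $y\in M^1xy$.

In each $\sim$-class that contains an idempotent we fix one, and we denote it by $f_p$ for every $p$ in the class. The \emph{critical index} $\crit(p)$ is the least $j$ with $f_p^{(j)}\ne f_p$. It is $\infty$ if there is no such $j$ or no $f_p$. For $j=\crit(p)<\infty$ we put $p^\sharp=f_p^{(j)}p$.

\begin{lemma}\label{lem:conj}
\begin{enumerate}
\item Let $p=xey$ with $x,y\in M^1$ and $e$ an idempotent of the same rank as $p$. Then $f_p$ exists, and for every $i$ we have $xe^{(i)}y=f_p^{(i)}p$. Moreover, $e^{(i)}=e$ for all $i<\crit(p)$.
\item If $\crit(p)<\infty$, then $\rank(p^\sharp)<\rank(p)$.
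\end{enumerate}
\end{lemma}

\begin{proof}
(1) We may replace $x$ by $xe$. Then $x$, $e$, and $p$ have the same rank, so $x\sim p$ and $e=sx$ for some $s\in M^1$. The element $xs$ is idempotent and $xs\sim x$, so $f=f_p$ exists. As $f\sim x$, we have $fx=x$ and $f=xv'$ for some $v'\in M^1$. With $v=ev'$ we get $xv=f$ and $vx=sxv'x=sfx=e$.

By (\ref{eq:ax}), $f^{(i)}=xe^{(i)}v$ and $e^{(i)}=vf^{(i)}x$. The first equation gives $f^{(i)}p=xe^{(i)}vxey=xe^{(i)}y$. The second gives $e^{(i)}=vfx=e$ whenever $f^{(i)}=f$.

(2) Let $f=f_p$ and $g=f^{(\crit(p))}$, so that $fg=gf=g\ne f$. If $g$ had the rank of $f$, then $g=fg\sim f$, and hence $gf=f$, a contradiction. So $\rank(p^\sharp)\le\rank(g)<\rank(f)=\rank(p)$.
\end{proof}

\begin{construction}\label{con:monitor}
The \emph{monitor} of $M$ is a pipeline of stages $\rho=|M|,\dots,1$. Stage $|M|$ receives the letters of the input word. Whatever stage $\rho$ emits is passed at once to stage $\rho-1$.

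The \emph{block} of a stage is the sequence of elements it has received since it last emitted one. The stage stores only the product of its block. On receiving an element, stage $\rho$ appends it to the block, obtains a product $p$, and proceeds as follows.
\begin{itemize}
\item If $\rank(p)<\rho$, it emits $p$.
\item If $\rank(p)=\rho$ and $\crit(p)<\infty$, it makes a \emph{query}. If the answer is a \emph{tick}, it emits $p^\sharp$.
\end{itemize}
If nothing is emitted, the block is kept. A run is \emph{$n$-timed} if, at each query with $j=\crit(p)$, the block has length at most $2n_j$, and a tick is given only if it has length at least $n_j$.
\end{construction}

\noindent\textbf{Explanation.}
By Lemma~\ref{lem:conj}(2), stage $\rho$ receives only elements of rank at most $\rho$, and stage $1$ never emits. While a block grows and keeps rank $\rho$, its product stays in one $\sim$-class, so its critical index does not change. Every word has an $n$-timed run: tick at length exactly $n_j$.

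Consider a run on an infinite word, with arbitrary answers to the queries. Let $\rho$ be the lowest stage that receives infinitely many elements. It emits only finitely often, so it ends up collecting one infinite \emph{final block}. Let $x_0\in M^1$ be the product of the blocks left in the stages $1,\dots,\rho-1$, in this order.

The run is \emph{stalled} if the final block has a finite critical index. Otherwise, a \emph{result} of the run is any pair $(x_0g,f)$ such that the final block splits into nonempty factors with products $g,f,f,f,\dots$. By Ramsey's theorem, a run that is not stalled has a result.

\begin{lemma}\label{lem:monitor}
Let $n_1>2^H$.
\begin{enumerate}
\item Every nonempty finite word over $M$ has an $H$-tree.
\item An $n$-timed run on an infinite word $w$ is not stalled, and $w\vdash_H(x,f)$ holds for each of its results $(x,f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
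In an $n$-timed run, consider a finite block of stage $\rho$ whose product $p$ has rank $\rho$, and let $j=\crit(p)$.

Take a Simon tree of any factor of the block, and a node with $r\ge3$ children of value $e$. Then $p=xey$ for some $x,y\in M^1$, and $e$ has rank $\rho$. Let $i\le m$ be the largest index with $i<j$ and $n_i\le r$. Then $r\le2n_{i+1}\le n_{i+1}^2$, and $e^{(i)}=e$ by Lemma~\ref{lem:conj}. We can therefore declare the node an $i$-node without changing its value. So \emph{every factor of the block has an $H_0$-tree whose value is its ordinary product}.

Now suppose that the block is ticked. Its length is at least $n_j>2^{H_0}$, so its Simon tree has a node with $r\ge n_j^{1/H_0}>2$ children, of value $e$, say. As $r\le2n_j\le n_{j+1}^2$, we may declare it a $j$-node. We keep the trees of its children, give the parts of the block to its left and right their own trees as above, and join the pieces by at most two binary nodes. The value is $xe^{(j)}y=p^\sharp$, by Lemma~\ref{lem:conj}.

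If an element is emitted because the rank has dropped, at most one binary node is needed to join the previous block to its last input. In both cases the emitted element is the value of an $(H_0+2)$-tree over the block.

We now compose these trees along the pipeline. Each factor of a kept block stands for a factor of the input word, and its product is the value of an $|M|(H_0+2)$-tree over that factor. The blocks of the stages $1,\dots,|M|$, in this order, cover the input read so far. Joining them takes fewer than $|M|$ further binary nodes. This proves (1).

For (2), a stalled run has queries at unbounded block lengths, so it is not $n$-timed. The trees just constructed, applied to the blocks below the final block and to the factors of the final block, show that $w\vdash_H(x_0g,f)$.
\end{proof}

\subsection{Construction of Summaries}

As a tree measures lengths only up to a polynomial, we give each specification two readings. In the \emph{lenient} reading $\varphi^+_{n,t}$, a positive bound $N_j$ is set to $n_j^t$ and a negative one to $n_j^{1/t}$. In the \emph{strict} reading $\varphi^-_{n,t}$ it is the other way round. Negation exchanges the two readings.

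\begin{definition}\label{def:summary}
A \emph{summary} of $\varphi$ consists of a scaled semigroup $M$, a map $h:\Sigma\to M$ (applied to words letter by letter), a set $\Acc\subseteq M\times M$, and a computable function $t\mapsto t^*$ with the following property. Whenever $n_1\ge t^*$ and $h(w)\vdash_t(x,f)$,
\[
(x,f)\in\Acc\ \text{ implies }\ w\models\varphi^+_{n,t^*},\qquad
(x,f)\notin\Acc\ \text{ implies }\ w\not\models\varphi^-_{n,t^*}.
\]
\end{definition}

The property is preserved when $t^*$ is increased. We construct summaries by induction on $\varphi$. Only projection needs preparation.

\begin{construction}
Let $\mathcal P(M)$ be the semigroup of nonempty subsets of $M$ under the elementwise product. For $E\in\mathcal P(M)$, let $\langle E\rangle_j$ be the closure of $E$ under the product and the operations $(1),\dots,(j)$. For idempotent $E$ and $j\ge1$, let
\[
E^{(j)}=\{x\,f^{(j)}y \mid x,f,y\in\langle E\rangle_j,\ f\text{ idempotent}\}.
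\]
\end{construction}

\noindent\textbf{Explanation.}
The set $E^{(j)}$ is an ideal of $\langle E\rangle_j$. Since $f^{(i)}=ff^{(i)}f$, it contains $f^{(j)}$ for every idempotent $f\in\langle E\rangle_j$, and it is closed under the operations $(i)$ for $i\le j$. So it consists exactly of the values of those terms over $E$ that use the operation $(j)$ and no higher one.

\begin{lemma}
$\mathcal P(M)$ is a scaled semigroup.
\end{lemma}

\begin{proof}
The set $E^{(j)}$ is idempotent, because it is an ideal and $xf^{(j)}y=(xf^{(j)}f)(ff^{(j)}y)$.

For (\ref{eq:ax}), let $XY$ and $YX$ be idempotent sets, and put $U=\langle YX\rangle_j$ and $W=XUY$. The set $W$ contains $XY=X(YX)Y$ and is closed under the product. Let $f=xuy$ be idempotent, with $x\in X$, $u\in U$, and $y\in Y$, and put $v=uyf$. Then $xv=f$, and $vx=u(yx)u(yx)$ is an idempotent of $U$. For $1\le i\le j$, (\ref{eq:ax}) gives
\[
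f^{(i)}=x\,(vx)^{(i)}v=x\,\big[(vx)^{(i)}\,u(yx)u\big]\,y .
\]
The bracket lies in $U$, and for $i=j$ it lies in the ideal $(YX)^{(j)}$ of $U$. Hence $\langle XY\rangle_j\subseteq W$, and
\[
(XY)^{(j)}\subseteq W\,X(YX)^{(j)}Y\,W\subseteq X(YX)^{(j)}Y .
\]
The same inclusion with $X$ and $Y$ exchanged gives $X(YX)^{(j)}Y\subseteq XY(XY)^{(j)}XY\subseteq(XY)^{(j)}$.
\end{proof}

The next lemma says that $E^{(j)}$ describes all ways of choosing $r$ elements from $E$, whatever the exact value of $r$.

\begin{lemma}\label{lem:iter}
From $M$ and $t$ one can compute $t'$ such that the following holds whenever $n_1\ge t'$. Let $E\in\mathcal P(M)$ be idempotent, and let $n_j^{1/t}\le r\le n_{j+1}^{\,t}$.
\begin{enumerate}
\item[(a)] Every sequence of $r$ elements of $E$ has a $t'$-tree with value in $E^{(j)}$.
\item[(b)] Every element of $E^{(j)}$ is the value of a $t'$-tree over some sequence of $r$ elements of $E$.
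\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$, the products of $r$ elements of $E$ are exactly the elements of $E$. We use Simon trees and declare all their non-binary inner nodes $0$-nodes.

Let $j\ge1$. For each element of $E^{(j)}$, fix a term over $E$ with this value that uses $(j)$ and no higher operation. Let $s\ge H$ bound the heights of these terms for all $E$ and $j$. Put $q=4ts^2$ and $\nu_i=\lceil n_i^{1/q}\rceil$. We take $t'\ge qH$ so large that $n_1\ge t'$ implies $\nu_1>2^H$ and $\nu_i\le n_i^{2/q}$ for all $i\ge1$. Then
\begin{equation}\label{eq:small}
\text{a tree of height $\le s$ with all arities $\le\nu_j^{\,s}$ has at most $n_j^{1/(2t)}<r$ leaves.}
\end{equation}

(a) Apply Lemma~\ref{lem:monitor}(1) to $M$ with only its first $j$ operations, and to the scale vector $(\nu_1,\dots,\nu_j)$. By (\ref{eq:small}), the resulting tree contains a $j$-node, so its value is in $E^{(j)}$. Each $i$-node has at least $n_i^{1/(qH)}$ children. It has at most $n_{i+1}^H$ children if $i<j$, and at most $r\le n_{j+1}^{\,t}$ if $i=j$. So the tree is a $t'$-tree for $n$.

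(b) Unfold the fixed term, replacing each operation $(i)$ by an $i$-node with $\nu_i$ identical children. By (\ref{eq:small}), this tree has fewer than $r$ leaves. Choose one $j$-node, and let $\lambda$ be the number of leaves below each of its children. Add copies of such a child for as long as the total number of leaves stays at most $r$. The node then has at most $r\le n_{j+1}^{\,t}$ children.

Fewer than $\lambda$ leaves are now missing, and the tree has at least $\lambda$ leaves. As $E=EE$, a leaf can be replaced by a binary node of the same value with two leaves in $E$. We do this once for each missing leaf, at distinct leaves. No value has changed, and the height is at most $s+1\le t'$.
\end{proof}

\begin{lemma}\label{lem:summary}
For every specification one can compute a summary.
\end{lemma}

\begin{proof}
\emph{Regular languages.} For an $\omega$-regular $L$ one can compute a morphism $\eta$ from $\Sigma^+$ to a finite semigroup such that each set $\eta^{-1}(x)\,\eta^{-1}(f)^\omega$ is contained in $L$ or disjoint from it \cite{Buc,Tho}. Let $h$ be the restriction of $\eta$ to letters, put $e^{(j)}=e$, and accept the pairs whose set meets $L$.

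\emph{Atoms $\#\Delta\le N_j$.} Take $\mathit{zero}<\mathit{few}<\mathit{many}$ with the maximum as product. The letters of $\Delta$ are mapped to $\mathit{few}$ and the others to $\mathit{zero}$. Put $\mathit{few}^{(i)}=\mathit{many}$ for $i\ge j$, and $e^{(i)}=e$ in all other cases. Equation (\ref{eq:ax}) holds because the product is commutative and $e^{(i)}\ge e$.

A $t$-tree of value $\mathit{zero}$ covers no letter of $\Delta$. One of value $\mathit{few}$ covers between $1$ and $n_j^{t^2}$ such letters, since its nodes of value $\mathit{few}$ have at most $n_j^t$ children. One of value $\mathit{many}$ covers at least $n_j^{1/t}$, since it has an $i$-node with $i\ge j$ whose children have value $\mathit{few}$. We accept $(\mathit{zero},\mathit{zero})$ and $(\mathit{few},\mathit{zero})$, and put $t^*=t^2+1$.

\emph{Boolean operations.} For a negation, complement $\Acc$. For a disjunction, take the direct product and accept if one component accepts. A $t$-tree for the product projects to a $t$-tree for each component.

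\emph{Projection.} Let $\varphi=\exists\gamma.\psi$, and let $(M,h,\Acc)$ be a summary of $\psi$. We use $\mathcal P(M)$ with $h'(a)=\{h(a,b)\mid b\in\Gamma\}$ and
\[
\Acc'=\{(X,E)\mid (xg,f)\in\Acc\text{ for some }x\in X\text{ and }g,f\in\langle E\rangle_m\}.
\]
Let $t'$ be as in Lemma~\ref{lem:iter}, and let $t''=tt'$. For a finite word $u$ with $h'(u)\vdash_t X$ we claim:
\begin{enumerate}
\item[(a)] for every $\gamma\in\Gamma^{|u|}$ there is an $x\in X$ with $h(u,\gamma)\vdash_{t''}x$;
\item[(b)] for every $x\in X$ there is a $\gamma\in\Gamma^{|u|}$ with $h(u,\gamma)\vdash_{t''}x$.
\end{enumerate}
This follows by induction on the tree, each level adding at most $t'$ to the height. Leaves and binary nodes are immediate. At a $j$-node, for (a) we first obtain values for the children and then apply Lemma~\ref{lem:iter}(a). For (b) we first apply Lemma~\ref{lem:iter}(b) and then realize the required value in each child.

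Now let $h'(w)\vdash_t(X,E)$, with factors $u_0,u_1,\dots$.

Suppose that $(X,E)\in\Acc'$, witnessed by $x$, $g$, and $f$. Unfold terms for $g$ and $f$, giving each $i$-node $n_i$ children. This yields words $v_g,v_f$ over $E$ with $v_g\vdash_s g$ and $v_f\vdash_s f$, where $s$ depends only on $M$. By (b), we can realize the letters of $x\,v_g\,v_f\,v_f\cdots$ on the factors $u_0,u_1,\dots$, one letter per factor. This gives a $\gamma$ with $h(w,\gamma)\vdash_{t''+s+1}(xg,f)$. So $(w,\gamma)$ satisfies the lenient reading of $\psi$.

Suppose that $(X,E)\notin\Acc'$, and let $\gamma$ be arbitrary. By (a), the factors have values $x_0\in X$ and $x_1,x_2,\ldots\in E$. For $1\le i<i'$, color the pair $(i,i')$ with the value of some $H$-tree over $x_i\cdots x_{i'-1}$. Such a tree exists by Lemma~\ref{lem:monitor}(1), and its value lies in $\langle E\rangle_m$. Ramsey's theorem gives $g,f\in\langle E\rangle_m$ with $h(w,\gamma)\vdash_{t''+H+1}(x_0g,f)$. This pair is not in $\Acc$, so $(w,\gamma)$ violates the strict reading of $\psi$.

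For the new $t^*$ we take the maximum of $t'$, $2^H+1$, and the number $(t''+s+H+1)^*$ given by the summary of $\psi$.
\end{proof}

\subsection{The Handshake Game}

The bounds now enter only through the timing of the ticks. We cannot leave the ticks to one player, because an early tick may help either side. We therefore ask both players for their consent, one after the other.

\begin{construction}\label{con:game}
Let $(M,h,\Acc)$ be a summary of $\varphi$. In the \emph{handshake game} for $\T$ and $\varphi$, the players move in $\T$, and after each round the monitor of $M$ reads the image of the label under $h$.

At a query, the protagonist may \emph{release} the block, unless she has done so already. If the block is released, now or earlier, the antagonist decides whether to tick. Otherwise there is no tick. Each new block starts unreleased.

If the run of the monitor is stalled, the protagonist wins if and only if she has released the final block. If it is not stalled, she wins if and only if some result of the run is in $\Acc$.
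\end{construction}

\noindent\textbf{Explanation.}
Either player may postpone a tick, but loses by postponing it forever. The rule is unambiguous because a run has only one final block: whenever a stage receives an element, all stages above it have just been emptied.

A position consists of a state or transition of $\T$, the product and a release flag for each stage, and the progress within the current round. The winning condition is recognized by a B\"uchi automaton with $|M|^{O(1)}$ states. It guesses the stage and the start of the final block, reads $x_0$ from the position, and then checks the flag or guesses a factorization.

We determinize this automaton \cite{Pit} and obtain a parity game with at most $c_0z$ positions, where $c_0=2^{|M|^{O(1)}}$, and with $|M|^{O(1)}$ priorities. One of the players has a memoryless winning strategy in it \cite{Zie}.

\begin{definition}
A vector $N$ is \emph{$C$-separated} if $N_1\ge z^C$ and $N_{j+1}\ge N_j^C$ for all $j<m$.
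\end{definition}

For separated bounds, the difference between the two readings does no harm. Given $N$ and an integer $c\ge1$, put $n^+_j=\lfloor N_j^{1/c}\rfloor$ if $N_j$ is positive and $n^+_j=N_j^c$ if it is negative. Define $n^-$ with the two cases exchanged.

\begin{lemma}\label{lem:convert}
Let $D\ge1$ be an integer, and let $N$ be $c^2D$-separated. Then $n^+$ and $n^-$ are $D$-separated scale vectors, $\varphi^+_{n^+,c}$ implies $\varphi(N)$, and $\varphi(N)$ implies $\varphi^-_{n^-,c}$.
\end{lemma}

\begin{proof}
For both vectors, $n_1\ge z^{cD}$ and $n_{j+1}\ge\lfloor N_{j+1}^{1/c}\rfloor\ge N_j^{cD}\ge n_j^D$. In $\varphi^+_{n^+,c}$, the positive bounds are at most $N_j$ and the negative ones equal $N_j$. In $\varphi^-_{n^-,c}$, the positive bounds equal $N_j$ and the negative ones are at most $N_j$. Both implications follow from monotonicity.
\end{proof}

\begin{theorem}\label{thm:cutoff}
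For every monotone specification $\varphi$ one can compute a constant $C$ such that the following holds for every system $\T$ and every $C$-separated $N$.
\begin{enumerate}
\item If the protagonist wins the handshake game, then a finite-state controller enforces $\varphi(N)$. It consists of a finite automaton and $|M|$ counters, and only the thresholds of the counters depend on $N$.
\item Otherwise, no controller enforces $\varphi(N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $c>\max(H^*,2^H,c_0)$ and put $C=c^2(c+1)$. By Lemma~\ref{lem:convert}, both $n=n^+$ and $n=n^-$ satisfy $n_1\ge z^{c+1}>cz$. In particular, $n_1$ exceeds $H^*$, $2^H$, and the number $V$ of positions of the parity game.

(1) Fix a memoryless winning strategy of the protagonist. We claim that it declines to release a block at no more than $V$ of its queries. Otherwise two of these queries occur at the same position. Between them, the stage in question receives an element, emits none, and its block stays unreleased. The antagonist can repeat this part of the play forever. The block is then the final block of a stalled run and is never released, so the protagonist loses. This is a contradiction.

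The controller follows this strategy and simulates the monitor. It lets the antagonist of the simulation tick exactly when a block of critical index $j$ is queried at length $n^+_j$. This move is legal, because the block has then had $n_j^+>V$ queries. The run is $n^+$-timed, so it is not stalled. As the play is winning, some result $(x,f)$ is in $\Acc$. By Lemma~\ref{lem:monitor}(2), the trace $w$ satisfies $h(w)\vdash_H(x,f)$. Hence it satisfies $\varphi^+_{n^+,c}$, and therefore $\varphi(N)$.

(2) Fix a memoryless winning strategy of the antagonist. By the same argument, it declines to tick a released block at no more than $V$ queries. Against any controller, the antagonist follows this strategy and lets the protagonist of the simulation release a block of critical index $j$ exactly at length $n_j^-$. A block is then ticked only at length at least $n_j^-$, and it is never queried at a length above $n_j^-+V\le2n_j^-$. So the run is $n^-$-timed. It has a result, and this result is not in $\Acc$. The trace violates $\varphi^-_{n^-,c}$, and therefore $\varphi(N)$.
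\end{proof}

\subsection{Handling Bounds Unknown to the Controller}

The controller of Theorem~\ref{thm:cutoff} knows all bounds. Now suppose that it is chosen after $N_1,\dots,N_l$ but before $N_{l+1},\dots,N_m$. The later bounds can then be large compared to its memory. Once a repetition is longer than this memory, the antagonist can stretch it to any of the later scales, and the controller will not notice. This lets us replace all later bounds by a single one.

\begin{construction}
Let $l<m$, and let $(M,h,\Acc)$ be a summary of $\varphi$. We introduce new bounds $a_1,b_1,\dots,a_l,b_l,K$, in this order. A \emph{loose tree} is defined like an $H$-tree, except that the number $r\ge1$ of children of an $i$-node is subject only to
\[
r>a_i\ \text{ if }1\le i\le l,\qquad r\le b_{i+1}\ \text{ if }i<l,\qquad r>K\ \text{ if }i>l .
\]
The specification $\varphi_l$ says: whenever $h(w)$ splits into factors with loose trees of values $x,f,f,\dots$, the pair $(x,f)$ is in $\Acc$. For $l=m$ we put $\varphi_m=\varphi$.
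\end{construction}

\noindent\textbf{Explanation.}
A sequence of trees of bounded height is encoded by one extra track, which lists at each position the depth, kind, and value of the nodes that begin there. The arity of a node is the size of an MSO-definable set, namely the set of first positions of its children. So $\varphi_l$ is a specification. It is monotone: the $a_i$ and $K$ are positive, and the $b_i$ are negative.

\begin{lemma}\label{lem:late}
For every $\varphi$ and $l<m$ one can compute a constant $C$ such that the following holds for every system $\T$.
\begin{enumerate}
\item If the protagonist wins the handshake game for $\varphi_l$, then for every $C$-separated $N$ some finite-state controller enforces $\varphi(N)$, and this controller depends only on $N_1,\dots,N_l$.
\item Otherwise, no controller with $\mu$ memory states enforces $\varphi(N)$ for a $C$-separated $N$ with $N_{l+1}\ge(\mu z)^C$.
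\end{enumerate}
\end{lemma}

\begin{proof}
Let $C'$ be the constant of Theorem~\ref{thm:cutoff} for $\varphi_l$. Put $t=\max(C',H+1)$, and let $c=t^*$ be given by the summary of $\varphi$. Put $D=\max(t^3,c)$ and $C=c^2D$.

We take $n=n^+$ in case (1) and $n=n^-$ in case (2). This vector is $D$-separated, so $n_1\ge2^D>\max(2^H,c)$. Set
\[
a_i=\lfloor n_i^{1/t}\rfloor,\qquad b_i=n_i^H\quad(1\le i\le l),\qquad b_0=z .
\]
From $D\ge HC't$ we get $a_i\ge b_{i-1}^{C'}$, and from $t\ge C'$ we get $b_i\ge a_i^{C'}$. So $(a_1,b_1,\dots,a_l,b_l,K)$ is $C'$-separated for every $K\ge b_l^{C'}$.

(1) Let $K=b_l^{C'}$. By Theorem~\ref{thm:cutoff}, a finite-state controller enforces $\varphi_l$ for these values, which depend only on $N_1,\dots,N_l$. As $D>H^2C'$, we have $n_{l+1}>K^H$. Together with $t>H$, this makes every $H$-tree for $n$ a loose tree.

By Lemma~\ref{lem:monitor}(2), each trace $w$ of the controller has $h(w)\vdash_H(x,f)$ for some pair $(x,f)$. By $\varphi_l$, this pair is in $\Acc$. So $w$ satisfies $\varphi^+_{n,c}$, and hence $\varphi(N)$.

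(2) Let $\sigma$ have $\mu$ memory states. A \emph{configuration} is a pair of a state of $\T$ and a memory state. There are $\kappa\le\mu z\le n_{l+1}$ configurations. Let $K=\max(\kappa,b_l^{C'})$. By Theorem~\ref{thm:cutoff}, some play of $\sigma$ splits into factors with loose trees of values $x,f,f,\dots$, where $(x,f)\notin\Acc$.

Among any $\kappa$ consecutive children of an $i$-node, there is a nonempty consecutive group that starts and ends in the same configuration. Deleting or duplicating this group yields another play of $\sigma$. It changes the arity of the node by at most $\kappa$, and it changes no value as long as a child remains.

We work bottom-up in each tree. For $i>l$, an $i$-node has more than $\kappa$ children, and we bring its arity into $[n_i,n_i+\kappa]$. If an $l$-node has more than $n_l+\kappa$ children, we bring its arity into $[n_l,n_l+\kappa]$. For $i\ge l$ we have $n_i+\kappa\le n_{i+1}^2$, so all the trees are now $t$-trees for $n$.

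The trace $w'$ of the new play thus has $h(w')\vdash_t(x,f)$. It violates $\varphi^-_{n,c}$, and hence $\varphi(N)$.
\end{proof}

\subsection{Complexity}

It remains to evaluate the quantifiers. After a simple normalization, each of them prefers large values, so only separated bounds matter.

\begin{theorem}\label{thm:main}
It is decidable whether a given finite system satisfies a given control question (with a monotone specification and a finite-state controller). For a fixed question, the time is polynomial in the size $z$ of the system.

If the answer is positive, each existential bound can be chosen to be at most $(z+B)^d$. Here $B$ is the sum of the universal bounds that precede it, and $d$ can be computed from the question.
\end{theorem}

\begin{proof}
By monotonicity, a positive bound under $\forall$ and a negative bound under $\exists$ can be set to $0$. Their atoms then become $\omega$-regular. So we may assume that the existential bounds are positive and the universal ones are negative.

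We claim that the answer is positive if and only if the protagonist wins the handshake game for $\varphi_l$. Let $C$ be the constant of Theorem~\ref{thm:cutoff} if $l=m$, and that of Lemma~\ref{lem:late} otherwise. Put $N'_0=z$.

Suppose that she wins. For a universal bound, given $N_j$, put $N_j'=\max(N_j,(N'_{j-1})^C)$. For an existential bound, choose $N_j=N_j'=(N'_{j-1})^C$. The vector $N'$ is $C$-separated. So $\varphi(N')$ is enforced by a finite-state controller that depends only on $N'_1,\dots,N'_l$. The vector $N$ arises from $N'$ by lowering negative bounds, so the controller enforces $\varphi(N)$. The chosen values obey the stated estimate with $d=C^m$.

Suppose that she loses. We refute the question in the same way, with the roles of the quantifiers exchanged. If $l<m$, we also make $N'_{l+1}$ at least $(\mu z)^C$, where $\mu$ is the number of memory states of the controller that has been chosen. This controller does not enforce $\varphi(N')$. Now $N$ arises from $N'$ by lowering positive bounds, so it does not enforce $\varphi(N)$ either.

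The handshake game can be computed by Lemma~\ref{lem:summary}. A parity game with $V$ positions and $p$ priorities is solved in time $V^{O(p)}$ \cite{Zie}. For a fixed question, $V=O(z)$ and $p$ is constant.
\end{proof}

The dependence on the question is non-elementary. This is already unavoidable for MSO without bounds \cite{Tho}.

\section{Application to Undetected Failures}\label{sec:app}

We now drop the assumption that the controller sees the transitions. Let $o:\tau\to O$ assign an observation to each transition. A controller is \emph{observation-based} if its actions depend only on the sequence of observations. Our specifications can quantify over hidden runs, so no new construction is needed.

\begin{theorem}\label{thm:hidden}
Control questions are decidable when $\sigma$ ranges over observation-based finite-state controllers. The estimate of Theorem~\ref{thm:main} holds with an exponent that can be computed from the question and the system. For a fixed question with $l=m$, the time is doubly exponential in the size of the system.
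\end{theorem}

\begin{proof}
Let $\widehat\T$ be the one-state system in which the protagonist chooses an action, the antagonist chooses an observation, and the label is this pair. Let $\mathit{Run}$ be the $\omega$-regular property that $\gamma\in\tau^\omega$ is a run of $\T$ from $\iota$ with the given actions and observations. Put
\[
\widehat\varphi\;=\;\neg\exists\gamma.\,(\mathit{Run}\wedge\neg\varphi),
\]
where $\varphi$ is read on the labels of $\gamma$. Every bound keeps its polarity.

A controller can recompute its own past actions from the observations. So the controllers for $\widehat\T$ correspond to the observation-based controllers for $\T$, and they enforce $\widehat\varphi(N)$ in $\widehat\T$ exactly if they enforce $\varphi(N)$ in $\T$. We apply Theorem~\ref{thm:main}.

For the running time, $\mathit{Run}$ has a summary on $(S\times S)\cup\{0\}$. It records the first and last state of a piece of $\gamma$, or $0$ if the piece is inconsistent, and it accepts the pairs $((\iota,s),(s,s))$. For fixed $\varphi$, one direct product and one power construction give a summary of $\widehat\varphi$ with $2^{O(|S|^2)}$ elements. Its parity game has doubly exponentially many positions and exponentially many priorities, and is solved in doubly exponential time.
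\end{proof}

\noindent\textbf{The resilience level.}
Fix a system with observations and an $\omega$-regular requirement $\psi$. We say that $k$ is \emph{tolerated} if, for some $T$, an observation-based controller enforces $\Dense(k,T)\to\psi$. Neither the faults nor the recovery steps need to be visible.

\begin{corollary}\label{cor:level}
One can decide whether no $k$, every $k$, or exactly the $k$ up to some $k_{\max}$ are tolerated, and compute $k_{\max}$ in the last case. If every $k$ is tolerated, then the recovery period $T=(k+2)^d$ suffices for a computable $d\ge1$.
\end{corollary}

\begin{proof}
The tolerated numbers are closed downwards. We first decide $\forall k\,\exists T\,\exists\sigma$ by Theorem~\ref{thm:hidden}, which also provides $d$. If the answer is negative, we decide $\exists T\,\exists\sigma$ for $k=0,1,2,\dots$ until it fails.
\end{proof}

\noindent\textbf{Reliability.}
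Resilience is meant to make errors unlikely, and the polynomial recovery period has a direct effect on this likelihood. Assume that $\psi$ forbids certain \emph{error} labels, that all fault-free steps are recovery steps, and that each state and action has a fault-free transition. Assume also that, in each step, a fault has conditional probability at most $\varepsilon$, whatever the past.

\begin{corollary}
Under these assumptions, suppose that every $k$ is tolerated. Let $k=\lceil\varepsilon^{-1/(2d)}\rceil$ with $d$ as in Corollary~\ref{cor:level}. For all sufficiently small $\varepsilon$, the controller for this $k$ lets an error occur within $L$ steps with probability at most $L\exp(-\varepsilon^{-1/(2d)})$.
\end{corollary}

\begin{proof}
Let $T=(k+2)^d$. A prefix with an error contains $k+1$ successive faults with gaps of at most $T$ steps. Otherwise a fault-free continuation would satisfy $\Dense(k,T)$ and violate $\psi$. There are at most $L(T+1)^k$ such patterns, each of probability at most $\varepsilon^{k+1}$. For small $\varepsilon$ we have $(T+1)\varepsilon\le\exp(-1)$, so the total is at most $L\exp(-k)$.
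\end{proof}

\noindent\textbf{Faults on several scales.}
The other questions of the introduction are control questions too. For faults on $h$ scales, the assumption says that the set of faults is a union $Y_1\cup\dots\cup Y_h$, where each $Y_i$ on its own satisfies $\Dense(k_i,T_i)$. The prefix is $\forall k_1\exists T_1\cdots\forall k_h\exists T_h\,\exists\sigma$. For repair delays, we add the assumption that every interval without a repair has length at most $D$, and the guarantee that every interval without a fault or a response has length at most $R$. The specifications are monotone, so Theorem~\ref{thm:hidden} decides both.

\section{Discussion}

The safety/reachability game of \cite{HPSW} replaces one unknown bound by a qualitative objective. We have shown that such a replacement can be computed for every monotone MSO specification and every order of its bounds. A new fault model within this logic needs only a new formula, and for fully observable systems the algorithm remains polynomial in the size of the system.

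Monotonicity cannot simply be dropped. A bound that occurs with both polarities can express exact distances, and this already makes parametric temporal logic undecidable \cite{AELP}.

Three limitations remain. When bounds are quantified after the controller, our result is about finite-state controllers only, and we do not know whether the question is decidable for controllers with unbounded memory. We treat a single controller, and an extension to hierarchical distributed architectures would seem to need summaries for trees. Finally, the exponents produced by the general construction are very large, and we have not implemented it.

\end{document}
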